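\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\sH}{\mathsf H}
\newcommand{\sY}{\mathsf Y}
\newcommand{\Ot}{\tilde O_{\P}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\erf}{erf}

\title{Spurious Correlations Do Not Scale Away:\\ Recurrence and a Fourth-Root Law for Random Features}
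\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sample size $n$ is proportional to the input dimension $d$, an over-parameterized random features model relies on spurious features because of an implicit ridge penalty of order $d/n$. This suggests that more data removes the problem. We prove that it does not. For Gaussian inputs made of a core and a spurious feature, we derive a formula for the learned spurious correlations $\cC$ at all polynomial scalings of $n$ and of the width $p$. The formula depends on an effective sample size $N$, which has order $\min(n,p)$ in the absence of regularization. We then establish two phenomena. First, spurious correlations \emph{recur}: for linear labels and activations such as $\erf$ or $\sin$, $\cC$ vanishes for $d\ll N\ll d^3$ but returns to order one at $N\asymp d^3,d^5,d^7,\dots$, even when the excess test loss tends to zero. Second, they \emph{diverge}: $\cC$ is always $O((N/d)^{1/4})$, and for a bounded Lipschitz function of the core feature it grows as $N^{1/4}$, up to a fixed power of $d$, while the test loss improves. For ReLU and Fourier features we find the exact exponent of $\cC$ at $N=d^q$, for almost every $q>7/2$.
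\end{abstract}

\section{Introduction}

A predictor learns a spurious correlation when it uses a part of the input that accompanies the label in the training set without determining it \cite{geirhos}. A basic question is whether this is a small-sample effect. Suppose that the label is a function of the core feature, and that every combination of core and spurious features has positive density. Then a large model trained on enough data seems to have no reason to use the spurious one.

Bombari and Mondelli \cite{bm} made the question quantitative. Their input is $z=(x,y)$, with a core feature $x\in\R^d$ and a correlated spurious feature $y\in\R^d$. They measure spurious correlations by the covariance $\cC$ between the label and the model output after $x$ has been replaced by an independent copy. For linear labels and $n>2d$, they show that in linear regression $\cC$ is caused by the ridge penalty and disappears with it. They also show that a random features (RF) model of width $p\gg n\asymp d$ acts as linear regression with an implicit penalty of order $d/n$. Extrapolated beyond its range, this picture says that $\cC$ dies out once $n\gg d$.

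We show that the extrapolation is false and determine what happens instead. For a ridge parameter $\lambda\ge0$, define the \emph{effective sample size}
\begin{equation}\label{eq:N}
N=\left(\frac1n+\frac1p+\frac\lambda p\right)^{-1}.
\end{equation}
Our starting point is a formula for $\cC$ that holds for non-linear labels and all polynomial scalings of $n$ and $p$ (Theorem \ref{thm:formula}). Its first term is the expression found in \cite{bm}. The analysis behind it has two main consequences.

$\bullet$ \emph{Recurrence} (Theorem \ref{thm:echo}). In the data model of \cite{bm}, with linear labels and a generic odd activation, $\cC$ vanishes between consecutive odd powers of $d$ and returns to order one at each scale $N\asymp d^{2j+1}$. The test loss gives no warning: for noiseless labels it is at most $d^{-j}$ there, up to logarithms.

$\bullet$ \emph{A fourth-root law} (Theorems \ref{thm:formula} and \ref{thm:growth}). For all labels, $\cC=O_\P((N/d)^{1/4})$. For every activation that we consider, the exponent $1/4$ is attained by a bounded Lipschitz label. Thus adding data, adding neurons, or reducing the regularization can each make spurious correlations polynomially larger.

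Both effects have the same origin. Suppose that the coordinates of $x$ and $y$ have correlation $\alpha$. The cubic polynomial $(x^\top y/d-\alpha)\,y_1$ has size $d^{-1/2}$ on the training distribution, so the loss barely sees it. After $x$ is resampled, it is close to $-\alpha y_1$, a purely spurious predictor. Each further factor of this kind costs two degrees and gains another factor $\sqrt d$. A model fits degree $k$ at $N\asymp d^k$, so the total gain is about $d^{k/4}=N^{1/4}$. The work lies in proving that training places weight on such polynomials, although neither the target nor any of its polynomial projections depends on $y$.

\section{Related work}

\paragraph{Spurious correlations and scale.} Sagawa et al.\ \cite{sagawa} show that over-parameterization can hurt minority groups under a re-weighted objective. The memorization of spurious features is analyzed in \cite{bm23}, and their dominance during SGD on an XOR model in \cite{labonte}. For RF regression, exact results under covariate shift \cite{tap} and for spurious correlations \cite{bm} concern $n\asymp d$, where only a linear function is learned. We keep the model and the measure $\cC$ of \cite{bm}, which is the closest earlier work.

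\paragraph{Extrapolation.} Canatar et al.\ \cite{canatar} give a replica formula for kernel regression under distribution shift. Dong and Ma \cite{dongma} consider, as we do, shifts that preserve the marginals and change the correlations. They prove that additive models extrapolate, and that \emph{some} two-layer networks do not. The growth of polynomials outside the training region is classical, and it underlies the worst-case transfer bounds of \cite{kzz,wzs}. Our results give the order of magnitude for the predictor that training selects. To our knowledge, neither the recurrence nor the fourth-root law has been identified before.

\paragraph{High-dimensional regression.} On the sphere, kernel and RF models fit the polynomial part of degree $\lfloor q\rfloor$ of the target at $N=d^q$ \cite{gmmm,mmm,hlm}. Anisotropic Gaussian data are studied in \cite{pwz,krm,rwl}. These works describe the in-distribution loss, whereas $\cC$ is governed by terms that vanish in distribution. Our replacement of finite $n$ and $p$ by an effective ridge follows the two-stage scheme of \cite{dlm}, see also \cite{jacot,ms}, and it uses Lipschitz concentration and leave-one-out identities as in \cite{llc}. We prove the version that we need, since the concentration assumption on the eigenfunctions in \cite{dlm} is not available here. We also use a decomposition of polynomials due to Fischer (see \cite{shapiro}), and Wronskians enter as they do in the flat limit of kernel matrices \cite{bu}.

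\section{Preliminaries}

\paragraph{Notation.} We set $D=2d$, and all limits are taken as $d\to\infty$. Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the activation, on fixed degrees and on the constants in the assumptions. We write $a\ll b$ if $a/b\to0$, and $\Ot(b)$ for $O_\P(b\log^Cd)$. For symmetric $D\times D$ matrices, $\ip B{B'}=\tr(BB')/D$. The projectors on the first and last $d$ coordinates are $P_x$ and $P_y$.

\paragraph{Setting.} We observe $n$ i.i.d.\ pairs $(z_i,g_i)$ and collect the labels in $G\in\R^n$. Let $V\in\R^{p\times D}$ have i.i.d.\ $\mathcal N(0,1/D)$ entries, and let $\Phi\in\R^{n\times p}$ have rows $\phi(Vz_i)^\top$. The trained RF model is
\[
\hat f(z)=\phi(Vz)^\top\hat\theta,\qquad \hat\theta=\arg\min_\theta\Big\{\frac1n\|\Phi\theta-G\|^2+\lambda\|\theta\|^2\Big\},
\]
where we take the minimizer of least norm if $\lambda=0$. Its in-distribution test loss is $\cL(\hat f)=\E_{z,g}(\hat f(z)-g)^2$.

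\begin{assumption}[Data distribution]\label{ass:data}
The input is $z=(x,y)\sim\cP=\mathcal N(0,\Sigma)$, with $cI\preceq\Sigma\preceq CI$ and $\tr\Sigma=D$. The label is $g=f^*(x)+\epsilon$, where $\epsilon$ is centered, independent of $z$, and has variance $\sigma^2\ge0$. Moreover, $\E f^*(x)^4+\E\epsilon^4\le C$.
\end{assumption}

\begin{assumption}[Scaling]\label{ass:scale}
We have $n,p\le d^C$ and $N\ge cd$. Moreover, either $\max(n,p)\ge\min(n,p)\log^4d$ or $n\lambda\ge c\max(n,p)$.
\end{assumption}

The last condition only excludes the interpolation peak, where $n\approx p$ and $\lambda\approx0$.

\paragraph{Spurious correlations.} Let $\tilde x$ be an independent copy of $x$. Then $(\tilde x,y)\sim\cQ=\mathcal N(0,\Sigma+\Delta)$, where
\[
\Delta=-\begin{pmatrix}0&\Sigma_{xy}\\ \Sigma_{yx}&0\end{pmatrix}.
\]
Following \cite{bm}, the spurious correlations of a predictor $f$ are
\[
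\cC(f)=\Cov\big(f(\tilde x,y),g\big)=\E_\cQ[f\psi],\qquad \psi(y)=\E[f^*(x)\mid y]-\E f^*(x).
\]
This quantity vanishes if $f$ ignores $y$. Either sign of $\cC$ is harmful: by Cauchy--Schwarz, the out-of-distribution error $\E_\cQ(f-f^*)^2$ is at least $\cC(f)^2/\Var(f^*)$.

\paragraph{Activation function.} Let $\mathrm{He}_k$ be the monic Hermite polynomials and $\zeta\sim\mathcal N(0,1)$. For $s>0$, set
\[
c_k(s)=s^{-k/2}\,\E[\phi(\sqrt s\,\zeta)\mathrm{He}_k(\zeta)],\qquad \mu_k=c_k(1),\qquad c_{\ell,i}(s)=s^ic_{\ell+2i}(s).
\]
The functions $c_k$ are analytic and satisfy $c_{k+2}=2c_k'$. We call the even or the odd part of $\phi$ \emph{homogeneous} if it is a multiple, possibly zero, of $1$, $|t|$ or $t$. We call it \emph{regular} if the Wronskian of $c_{\ell,0},\dots,c_{\ell,i}$ is non-zero at $s=1$, for all $i\ge0$ and all $\ell$ of that parity. For the odd part, we require the same of the Wronskians of $1,c_{1,0},\dots,c_{1,i}$.

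\begin{assumption}[Activation function]\label{ass:act}
The function $\phi$ is Lipschitz and not affine. Each of its even and odd parts is either homogeneous or regular.
\end{assumption}

This holds for ReLU, leaky ReLU, $\erf$, $\sin$, and the Fourier features $\sin+\cos$, which approximate the Gaussian kernel. For $\tanh$, sigmoid, softplus and GELU it holds after rescaling the argument by any positive factor outside a countable set. See Appendix \ref{app:act}. Assumptions \ref{ass:data}--\ref{ass:act} are in force throughout the paper.

\section{Precise analysis at polynomial scales}

Let $\sH_k$ be the space of homogeneous polynomials of degree $k$ on $\R^D$, with inner product $\ip FR=F(\nabla)R$. For $F\in\sH_k$ and a symmetric matrix $B$, define
\[
(SF)(z)=F(\Sigma z),\qquad \wick F=e^{-\tr(\Sigma\nabla^2)/2}F,\qquad [B](z)=\frac{z^\top Bz}{\sqrt{2D}}.
\]
The Hermite expansion of the target reads $f^*=\sum_k\wick{F_k}$, where $F_k\in\sH_k$ depends only on $x$.

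\paragraph{The shrinkage operator.} Let $k=\ell+2i$. If this parity is regular, there is a unique function $\chi_{\ell,i}\in c_{\ell,i}+\mathrm{span}(c_{\ell,0},\dots,c_{\ell,i-1})$ of the form
\begin{equation}\label{eq:chi}
\chi_{\ell,i}(s)=\pi_{k,i}(s-1)^i+O(|s-1|^{i+1}),
\end{equation}
and $\pi_{k,i}\ne0$. If the parity is homogeneous, $c_{\ell,i}$ is a multiple of $c_\ell$, and we take $\chi_{\ell,i}=0$ and $\pi_{k,i}=0$ for $i\ge1$. In both cases $\chi_{k,0}=c_k$ and $\pi_{k,0}=\mu_k$.

Let $\sY_\ell=\{Y\in\sH_\ell:\tr(\Sigma\nabla^2)Y=0\}$. Then $\sH_k=\bigoplus_i[I]^i\sY_{k-2i}$ by Lemma \ref{lem:fischer}. Let $M_k$ act as multiplication by $\pi_{k,i}$ on the $i$-th summand, and set
\[
T_k=M_kM_k^*S.
\]
For $\sin$ and for Fourier features, $T_k$ is simply $\mu_k^2S$.

\paragraph{The spurious direction.} The set $\cD=\{k\ge1:\mu_k\ne0\}$ is infinite, because $\phi$ is not a polynomial. Let $j_k=\lfloor(k-1)/2\rfloor$ and $\Psi_\ell(z)=F_\ell(\Sigma_{xy}y)$. For $k\in\cD$, define $Z_k\in\sH_k$ by
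\[
Z_k=[\Delta]^{j_k}\Psi_1\quad(k\text{ odd}),\qquad
Z_k=[\Delta]^{j_k}\Psi_2+\frac{\mu_{k+2}}{k\mu_k}\ip{[I]}{\Psi_2}\,[\Delta]^{j_k+1}\quad(k\text{ even}).
\]
Finally, let
\[
\Lambda=\max_{k\in\cD\cup\{1\}}d^{j_k/2}\min(1,N/d^k)^{1/2}.
\]
Since $\min(1,t)^{1/2}\le t^{1/4}$, we have $1\lesssim\Lambda\le(N/d)^{1/4}$.

\begin{theorem}\label{thm:formula}
Let $k_*$ be a fixed integer with $d^{(k_*-1)/2}\ge N$. There is a deterministic $\kappa\asymp1/N$, independent of the labels and satisfying $0\le\kappa-\lambda/p\lesssim1/n+1/p$, such that, with $\tau_k=\kappa D^k$,
\begin{equation}\label{eq:formula}
\cC(\hat f)=\sum_{k\in\cD,\ k\le k_*}\frac{d^{j_k/2}}{j_k!}\,\big\langle T_k(T_k+\tau_k)^{-1}F_k,\ Z_k\big\rangle+\Ot\Big(\frac\Lambda{\sqrt d}\Big).
\end{equation}
In particular, $\cC(\hat f)=O_\P\big((N/d)^{1/4}\big)$.
\end{theorem}

In words, the model shrinks each Hermite component of the target separately, with penalty $\tau_k\asymp d^k/N$. If $F_1(z)=z^\top\theta^*$, the term $k=1$ equals $\cC_0(\tau_1/\mu_1^2)$, where
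\begin{equation}\label{eq:C0}
\cC_0(\tau)={\theta^*}^\top\Sigma(\Sigma+\tau I)^{-1}P_y\Sigma\theta^*
\end{equation}
is the curve obtained in \cite[Theorem 1]{bm}. Every monomial of $Z_k$ involves $y$, so $\ip{F_k}{Z_k}=0$. Hence a component contributes nothing if it is learned exactly or not at all. A \emph{partly} learned component leaks into $y$, and the leak is multiplied by $d^{j_k/2}$.

For comparison, the test loss follows the staircase known for the sphere \cite{gmmm,mmm}.

\begin{proposition}\label{prop:loss}
Let $N=d^{q+o(1)}$ with $q\notin\mathbb Z$, and let $p\ge\max(n,Nd^c)$. Then $\cL(\hat f)-\sigma^2$ equals, up to $o_\P(1)$, the squared $L^2(\cP)$ distance from $f^*$ to $\bigoplus_{k<q}\wick{M_k\sH_k}$. If both parts of $\phi$ are regular, this space consists of all polynomials of degree less than $q$.
\end{proposition}

\paragraph{Proof sketch.} The argument for Theorem \ref{thm:formula} has three steps.

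\emph{Step 1:} We replace the trained model by an infinitely wide one, trained on the population with ridge $\kappa$. The relative error is $d^{-1/2}$ up to logarithms (Proposition \ref{prop:finite}). Bounds in operator norm would give errors of order $(d^k/N)^{1/2}$, which exceed the leak that we want to measure.

\emph{Step 2:} We change basis in weight space so that the population model is block diagonal across degrees, with blocks $D^{-k/2}M_k$. The remainder is controlled under both $\cP$ and $\cQ$ (Lemma \ref{lem:blocks}).

\emph{Step 3:} We re-expand the Hermite polynomials of $\cP$ in those of $\cQ$. Each contraction with $\Delta$ yields a factor $\sqrt d$ (Lemma \ref{lem:functional}). The full proofs are in Appendices \ref{app:finite} and \ref{app:pop}.

\section{Recurrence for linear labels}

We return to the linear labels of \cite{bm}. Our running example is
\[
\Sigma_\alpha=\begin{pmatrix}I&\alpha I\\ \alpha I&I\end{pmatrix},\qquad \alpha\in(0,1)\setminus\mathcal A_\phi .
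\]
Here $\mathcal A_\phi$ is a countable set, defined after \eqref{eq:Omega}. It is empty for ReLU, $\erf$, $\sin$ and Fourier features. If the odd part of $\phi$ is regular, there are unique numbers $b_0,b_1,\dots$, all non-zero, such that for every $j$
\begin{equation}\label{eq:b}
1-\sum_{i<j}\frac{b_i}{\pi_{2i+1,i}}\,\chi_{1,i}(s)=b_j(s-1)^j+O(|s-1|^{j+1}).
\end{equation}

\begin{theorem}\label{thm:echo}
Let $f^*(x)=x^\top\theta_x^*$ with $\|\theta^*_x\|=1$, and let the odd part of $\phi$ be regular. Fix $j\ge1$ and set $k=2j+1$.
\begin{enumerate}
\item[(a)] If $d^{k-2}\ll N\ll d^k$, then $\cC(\hat f)\to0$ in probability.
\item[(b)] If $N\asymp d^k$, then
\begin{equation}\label{eq:echo}
\cC(\hat f)=\frac{b_j}{j!}\,\big\langle T_k(T_k+\tau_k)^{-1}\big([I]^jF_1\big),\ [\Delta]^j\Psi_1\big\rangle+\Ot(d^{-1/2}).
\end{equation}
If also $n\le p$, then $\cL(\hat f)-\sigma^2=\Ot(d^{-j}+\sigma^2N/n)$.
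\item[(c)] Suppose either that $\Sigma=\Sigma_\alpha$, or that $\phi=\sin$, $\|\Sigma_{xy}\|_F^2\gtrsim d$ and $\|\Sigma_{yx}\theta^*_x\|\gtrsim1$. There are $c,\gamma_0>0$ such that, if $N/d^k\to\gamma\in(0,\gamma_0)$, then $\P(|\cC(\hat f)|\ge c\gamma)\to1$.
\end{enumerate}
\end{theorem}

For example, take an over-parameterized $\erf$ model that interpolates $n=\gamma d^{2j+1}$ noiseless linear labels. Its test loss is $\Ot(d^{-j})$, while its reliance on $y$ and its out-of-distribution error stay bounded away from zero. As $j$ is arbitrary, no polynomially small test loss certifies that the spurious feature is ignored. With noisy labels, the excess loss still vanishes if the ridge dominates \eqref{eq:N} by a power of $d$.

For $\phi=\sin$, the recurrences are transforms of the curve \eqref{eq:C0}. Let $(t_a,u_a)$ be the eigenpairs of $\Sigma$, and let $\eta=D^{-1}\sum_a(u_a^\top\Delta u_a)\delta_{t_a}$, a signed measure of total mass zero. Then \eqref{eq:echo} becomes
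\begin{equation}\label{eq:sin}
\cC(\hat f)=\frac1{2^jj!}\int\cC_0\Big(\frac{e\,\tau_{2j+1}}{(t_1\cdots t_j)^2}\Big)\,\eta(dt_1)\cdots\eta(dt_j)+o_\P(1).
\end{equation}

The cause is that the lowest-order features do not represent $x^\top\theta^*_x$ itself, but its product with a function of $\|z\|$. This leaves a residual of size $d^{-j/2}$ in degree $2j+1$, which the model starts to fit at $N\asymp d^{2j+1}$. The amplification $d^{j/2}$ exactly offsets its small size. If the odd part of $\phi$ is linear and non-zero, as for ReLU and GELU, there is no residual, and linear labels give $\cC(\hat f)=O_\P((d/N)^{1/4})$. All the claims of this section are proved in Appendix \ref{app:echo}.

\section{Roles of sample size, width and regularization}

For non-linear labels, no activation satisfying Assumption \ref{ass:act} is safe. Consider
\begin{equation}\label{eq:target}
f^*(x)=\sin\big(1+x_1+\beta(\|x\|-\sqrt d)\big).
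\end{equation}
This function is bounded and Lipschitz, uniformly in $d$, and it depends on one coordinate of the core feature and on its norm. For $k\in\cD$ with $k\ge3$, define
\[
e_k(q)=\begin{cases}j_k/2-|q-k|&\text{if the parity of $k$ is regular,}\\ j_k/2-\max(k-q,0)&\text{if it is homogeneous,}\end{cases}
\qquad e(q)=\max_k e_k(q).
\]

\begin{theorem}\label{thm:growth}
Let $\Sigma=\Sigma_\alpha$, and let $f^*$ be given by \eqref{eq:target}, with $\beta$ outside a countable set that depends only on $\phi$ and $\alpha$. Let $N=d^{q+o(1)}$. Then
\[
|\cC(\hat f)|=d^{\,e(q)+o_\P(1)}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] We have $q\in(k-1/2,k)$ for some $k\in\cD$ with $k\ge3$. Here $e(q)=j_k/2-(k-q)>0$.
\item[(b)] We have $q>7/2$ and $4q\notin\mathbb Z$, and either $\phi$ is the ReLU or both parts of $\phi$ are regular. Here
\[
\frac{q-7/2}4\le e(q)\le\frac{q-1}4.
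\]
\end{enumerate}
\end{theorem}

By part (a), the exponent $1/4$ in Theorem \ref{thm:formula} cannot be improved for any admissible activation. Part (b) gives the whole curve for ReLU and Fourier features: a staircase in the first case and a sawtooth in the second, both with average slope $1/4$. Through \eqref{eq:N}, the result can be read in three ways.

\emph{(i) Sample size.} For the over-parameterized interpolator, $N\asymp n$. With Fourier features, Proposition \ref{prop:loss} shows that the limiting excess loss tends to zero as $q$ grows. At the same time $|\cC|\ge n^{1/4}d^{-7/8-o_\P(1)}$, although the noiseless labels are bounded by one.

\emph{(ii) Width.} If $n\gg p$ and $\lambda$ is bounded, then $N\asymp p$. Widening the model therefore increases spurious correlations under plain empirical risk minimization, with no re-weighting. For $\lambda=0$ the growth stops once $p$ passes $n$.

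\emph{(iii) Regularization.} If the ridge dominates \eqref{eq:N}, then $N\asymp p/\lambda$. In the range of Proposition \ref{prop:loss}, the limiting loss is non-increasing in $q$. The trade-off between $\cL$ and $\cC$ found in \cite{bm} thus becomes much steeper: fitting two more degrees of the target multiplies $|\cC|$ by $d^{1/2+o_\P(1)}$.

Theorem \ref{thm:growth} is proved in Appendix \ref{app:growth}.

\section{Conclusions}

In random features regression, spurious correlations are not confined to the proportional regime. They return when a new degree is being fitted, and the covariance shift amplifies them by up to $N^{1/4}$. The in-distribution loss reveals neither effect.

Our results concern Gaussian data, a frozen first layer, and large $d$ at fixed $q$. The constants may decay quickly with the degree, as \eqref{eq:sin} indicates. When only one part of $\phi$ is regular, as for $\erf$, we prove the lower bound only on the intervals of Theorem \ref{thm:growth}(a). Natural next questions are whether training the first layer removes the amplification, and at which super-polynomial sample size it ends.

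\appendix

\section{Additional notation and Gaussian polynomials}

Throughout, degrees are bounded, and $B,B',B_a$ are symmetric matrices of bounded operator norm. We write $\|\cdot\|_\cP$ and $\|\cdot\|_\cQ$ for the $L^2$ norms. Let $s=\|z\|^2/D$ and $u=\sqrt d\,(s-1)$, so that $[I]=\sqrt d\,s$. Since $\tr\Delta=0$, all fixed moments of $u$, $s$ and $1/s$ are bounded under both $\cP$ and $\cQ$. Suppose that $\chi$ is bounded by $C(s^C+s^{-C})$ and equals $\pi(s-1)^i+O(|s-1|^{i+1})$ near $1$. Then, under both measures and for every fixed $r$,
\begin{equation}\label{eq:taylor}
\|d^{i/2}\chi(s)-\pi u^i\|_{L^r}\lesssim d^{-1/2}.
\end{equation}

We use the following standard facts \cite[Chapters 2--5]{janson}. The spaces $\wick{\sH_k}$ form an orthogonal decomposition of $L^2(\cP)$, with $\E_\cP[\wick F\,\wick R]=\ip F{SR}$ for $F,R\in\sH_k$. We have $z_a\wick F=\wick{(z_a+(\Sigma\nabla)_a)F}$. All $L^r$ norms, $r<\infty$, are equivalent on Gaussian polynomials of bounded degree. When the covariance in $\wick F$ is not $\Sigma$, we indicate it by a subscript.

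Identifying $\sH_k$ with symmetric tensors shows that $\|FR\|\lesssim\|F\|\|R\|$, that $S$ is self-adjoint with $S\asymp I$, and that $z^\top B'B\nabla$ is bounded on $\sH_k$. Also, $\ip{[B]}{[B']}=\ip B{B'}$. Multiplication by $[B]$ is thus bounded, and its adjoint is $L_B=\tr(B\nabla^2)/\sqrt{2D}$. The product rule gives
\begin{equation}\label{eq:comm}
L_B([B']F)=\ip B{B'}F+[B']L_BF+\tfrac2D\,z^\top B'B\nabla F.
\end{equation}
Since $\tr(\Delta\nabla^2)/2=\sqrt d\,L_\Delta$, the definition of $\wick F$ gives
\begin{equation}\label{eq:shift}
\wick F=\sum_{i\ge0}\frac{d^{i/2}}{i!}\,\wick{L_\Delta^iF}_{\Sigma+\Delta}.
\end{equation}
Hence every polynomial $f$ of degree at most $k$ satisfies
\begin{equation}\label{eq:amp}
\|f\|_{L^r(\cQ)}\lesssim d^{\lfloor k/2\rfloor/2}\|f\|_\cP.
\end{equation}

\begin{lemma}\label{lem:fischer}
For large $d$, every $F\in\sH_k$ is uniquely a sum $\sum_i[I]^iY_i$ with $Y_i\in\sY_{k-2i}$. Moreover, $\sum_i\|Y_i\|\asymp\|F\|$ and $\|F-Y_0\|\lesssim\|L_\Sigma F\|$. If $\varpi$ is a fixed polynomial with $\varpi(i)=\pi_{k,i}$ for $0\le i\le k/2$, then $M_k=\varpi([I]L_\Sigma)+O(1/d)$.
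\end{lemma}

\begin{proof}
By \eqref{eq:comm} and $\ip\Sigma I=1$, we have $L_\Sigma([I]^iY)=i[I]^{i-1}Y+O(\|Y\|/d)$ for $Y\in\sY_\ell$. We use induction on $k$, the cases $k\le1$ being trivial. On $\sH_{k-2}$, the operator $L_\Sigma[I]$ is within $O(1/d)$ of multiplication by $i+1$ on the $i$-th summand, so it has a bounded inverse. Now $F-[I]F'\in\sY_k$ if and only if $F'=(L_\Sigma[I])^{-1}L_\Sigma F$. This gives the decomposition and the bounds. The last claim holds because $[I]L_\Sigma$ acts on the $i$-th summand as $i+O(1/d)$.
\end{proof}

The operator $T_k$ is bounded, self-adjoint and non-negative for the inner product $\ip\cdot{S\,\cdot}$. For a regular parity, $M_k$ and $T_k$ have bounded inverses. For a homogeneous parity with $\mu_k\ne0$, both have range $\sY_k$. In this case $T_k$ is bounded below on $\sY_k$, since $\|M_k^*SY\|\,\|Y\|\ge|\mu_k|\ip Y{SY}$ for $Y\in\sY_k$. In the remaining case $M_k=0$. Let $\Pi_k$ be the projector on the range of $M_k$ that is orthogonal for $\ip\cdot{S\,\cdot}$. In all cases,
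\begin{equation}\label{eq:limits}
T_k(T_k+\tau)^{-1}=\Pi_k+O(\tau),\qquad T_k(T_k+\tau)^{-1}=T_k/\tau+O(\tau^{-2}).
\end{equation}

We call a polynomial \emph{elementary with $j$ quadratic factors} if it has the form $[B_1]\cdots[B_j]Y$, where $Y$ is a product of linear forms of bounded norm. We write $\approx$ for equality up to $O(d^{-1/2})$ in norm, and we set $B^\circ=B-\ip B\Sigma I$.

\begin{lemma}\label{lem:elem}
The following rules hold for elementary polynomials of degree $k$.
\begin{enumerate}
\item[(i)] $L_B([B_1]\cdots[B_j]Y)\approx\sum_a\ip B{B_a}\,Y\prod_{b\ne a}[B_b]$.
\item[(ii)] The inner product of $[B_1]\cdots[B_j]Y$ and $[B_1']\cdots[B'_{j'}]Y'$ is $\approx0$ if $j\ne j'$. If $j=j'$, it is $\approx\ip Y{Y'}$ times the permanent of the matrix $(\ip{B_a}{B'_b})_{a,b}$.
\item[(iii)] $M_k([B]^jY)\approx\sum_i\binom ji\pi_{k,i}\ip B\Sigma^i[I]^i[B^\circ]^{j-i}Y$. For a regular parity, the same holds for $M_k^{-1}$ with $\pi_{k,i}^{-1}$.
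\item[(iv)] $M_k^*([\Delta]^jY)\approx\mu_k[\Delta]^jY$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $\tr(B\nabla^2)Y$ has bounded norm, so $L_BY\approx0$, and (i) follows from \eqref{eq:comm}. For (ii), move the quadratic factors from the side that has at least as many to the other side, and apply (i). For (iii), expand $[B]=\ip B\Sigma[I]+[B^\circ]$. By (i) we have $L_\Sigma([B^\circ]^{j-i}Y)\approx0$, so $[B^\circ]^{j-i}Y$ is within $O(d^{-1/2})$ of $\sY_{k-2i}$ by Lemma \ref{lem:fischer}. For (iv), note that $(M_k-\mu_k)F=[I]F'$ with $\|F'\|\lesssim\|F\|$ for every $F\in\sH_k$, while $L_I([\Delta]^jY)\approx0$ because $\tr\Delta=0$.
\end{proof}

Since $\ip{T_kF}R=\ip{SF}{M_kM_k^*R}$ and $S[B]=[\Sigma B\Sigma]$, these rules give
\begin{equation}\label{eq:rise}
\frac1{j!}\big\langle T_k([B]^jY),[\Delta]^jY'\big\rangle\approx\mu_k\ip{SY}{Y'}\sum_i\binom ji\pi_{k,i}\big(\ip\Delta\Sigma\ip{\Sigma B\Sigma}I\big)^i\ip{\Sigma B\Sigma}{\Delta^\circ}^{j-i}.
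\end{equation}
For $k\in\cD$ and $j=j_k$, define
\begin{equation}\label{eq:Omega}
\Omega_k^\pm(\alpha)=\sum_{i=0}^j\binom ji\pi_{k,i}^{\pm1}(1\pm\alpha^2)^i(1\mp\alpha^2)^{j-i},
\end{equation}
where $\Omega_k^-$ is defined only for a regular parity. After division by $(1\mp\alpha^2)^j$, this is a polynomial in $(1\pm\alpha^2)/(1\mp\alpha^2)$ with constant term $\mu_k^{\pm1}\ne0$, so it has finitely many zeros in $(0,1)$. We let $\mathcal A_\phi$ be the set of all these zeros. It is empty if, for each $k$, the non-zero numbers $\pi_{k,i}$ have a common sign.

For $\Sigma=\Sigma_\alpha$ we have $\Delta=I-\Sigma$ and $\Delta^2=\alpha^2I$. Therefore $\ip\Delta\Sigma=-\alpha^2$, $\ip{\Sigma^2}I=1+\alpha^2$ and $\ip{\Sigma^2}{\Delta^\circ}=-\alpha^2(1-\alpha^2)$. By the symmetry between $x$ and $y$, replacing $\Sigma^2$ with $\Sigma P_x\Sigma$ halves the last two values. So, for $j=j_k$, the sum in \eqref{eq:rise} equals
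\begin{equation}\label{eq:risealpha}
(-\alpha^2)^j\,\Omega_k^+(\alpha)\quad\text{if }B=I,\qquad(-\alpha^2/2)^j\,\Omega_k^+(\alpha)\quad\text{if }B=P_x.
\end{equation}

\section{Proofs for finite sample size and width}\label{app:finite}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-c\log^2d}$. A quantity is \emph{negligible} if it is $O(d^{-L})$ for every $L$. We write $a\prec b$ if $a\lesssim b\log^Cd$ up to a negligible term, and in this appendix $\Ot$ also allows such a term. For operators, $\prec$ refers to the p.s.d.\ order.

We use Gaussian concentration for Lipschitz functions, and the Efron--Stein inequality $\E\|X-\E X\|^2\le\sum_i\E\|X-X_i\|^2$, valid whenever $X_i$ does not depend on the $i$-th sample \cite{blm}. We also use two inequalities for independent symmetric matrices with $\|X_i\|\le b$ \cite[Theorems 5.1.1 and 7.7.1]{tropp}.

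\emph{Chernoff.} If the $X_i$ are p.s.d.\ of size $n$ and $\sum_i\E X_i\succeq\mu I$, then $\sum_iX_i\succeq\mu I/2$ with probability at least $1-ne^{-\mu/(8b)}$.

\emph{Bernstein.} If $\E X_i=0$, $\sum_i\E X_i^2\preceq W$ and $v\ge\|W\|^{1/2}+b/3$, then
\[
\P\Big(\Big\|\sum_iX_i\Big\|>v\Big)\le8\,\frac{\tr W}{\|W\|}\exp\Big(-\frac{v^2/2}{\|W\|+bv/3}\Big).
\]
This bound is dimension-free, so it extends to Hilbert--Schmidt operators by finite-rank approximation.

\paragraph{Ridge regression with Lipschitz features.} Let $\zeta\sim\mathcal N(0,I_D)$. Let $\xi=\xi(\zeta)$ be a $Cd^{-1/2}$-Lipschitz map into a separable Hilbert space, with $\|\xi(0)\|\le C$. Let $g$ be a real random variable on the same probability space, with $\E g^4\le d^C$. Take $m$ i.i.d.\ copies $(\xi_i,g_i)$, where $cd\le m\le d^C$, and a ridge $\rho\in[\rho_0,d^C]$, where $\rho_0=\exp(-\log^{3/2}d)$. Define
\[
\Xi\theta=(\ip{\xi_i}\theta)_{i\le m},\qquad R=(\Xi\Xi^*+\rho)^{-1},\qquad \hat\theta=\Xi^*RG.
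\]
Suppose that there is a number $\omega\asymp1+\rho$ such that, w.o.p.,
\begin{equation}\label{eq:star}
\|R\|\lesssim1/\omega,\qquad|\omega R_{11}-1|\lesssim d^{-1/2}\log d.
\end{equation}
Set $\kappa=\omega/m$, $\Gamma=\E\,\xi\otimes\xi$ and $\Gamma_t=\Gamma+t$. Let $\bar\theta=\Gamma_\kappa^{-1}\E[\xi g]$ and $\cR=\E(g-\ip\xi{\bar\theta})^2+\kappa\|\bar\theta\|^2$.

\begin{lemma}\label{lem:ridge}
In this setting, the following bounds hold.
\begin{enumerate}
\item[(a)] W.o.p., $\|\Gamma_\kappa^{1/2}\Xi^*R\|^2\prec1/m$ and $\|\Gamma_\kappa^{1/2}\Xi^*R\|_{\rm HS}^2\prec1/\omega$. Also, $\E\|\Gamma_\kappa^{1/2}(\hat\theta-\bar\theta)\|^2\prec\cR$.
\item[(b)] $\|\Gamma_\kappa^{1/2}(\E\hat\theta-\bar\theta)\|^2\prec\cR/d$.
\item[(c)] For deterministic $\eta$ with $\|\eta\|\le d^C$, $\Var\ip\eta{\hat\theta}\prec\|\Gamma_\kappa^{-1/2}\eta\|^2\,\cR/d$.
\item[(d)] $\E\|\Gamma^{1/2}(\hat\theta-\E\hat\theta)\|^2\prec\big(\tr(\Gamma^2\Gamma_\kappa^{-2})/m+1/d\big)\cR$.
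\end{enumerate}
\end{lemma}

\begin{proof}
We always have $\|R\|\le1/\rho_0$. By H\"older's inequality, events of probability $Ce^{-c\log^2d}$ therefore contribute negligible terms to all the expectations below.

Let $\hat\Gamma=\Xi^*\Xi/m$. We have $\|\xi\|\le C$ except with probability $e^{-cd}$. After truncating at this level, apply Bernstein's inequality with $b=C/(mt)$, $v=\sqrt b\log d$, and $W$ equal to $b\,\Gamma\Gamma_t^{-1}$ plus $b$ times a rank-one projector. For each $t\ge(\log^3d)/m$, this gives w.o.p.
\begin{equation}\label{eq:bern}
\|\Gamma_t^{-1/2}(\hat\Gamma-\Gamma)\Gamma_t^{-1/2}\|\lesssim\frac{\log d}{\sqrt{mt}}.
\end{equation}
Taking $t=(\log^3d)/m$ and using $\kappa\gtrsim1/m$, we obtain
\begin{equation}\label{eq:order}
\Gamma_\kappa\prec\hat\Gamma+\kappa,\qquad\hat\Gamma\preceq2\Gamma+(\log^3d)/m.
\end{equation}
Let $\Pi=I-\Xi^*R\,\Xi=\rho(\Xi^*\Xi+\rho)^{-1}$. As $\rho\lesssim\omega$, we have $\Pi\preceq C\kappa(\hat\Gamma+\kappa)^{-1}$, and hence
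\begin{equation}\label{eq:Pi}
\Pi^2\preceq\Pi\prec\kappa\,\Gamma_\kappa^{-1}.
\end{equation}

(a) The eigenvalues of $R\,\Xi(\hat\Gamma+\kappa)\Xi^*R$ are $\nu(\nu+\omega)/(m(\nu+\rho)^2)$, where $\nu$ ranges over the eigenvalues of $\Xi\Xi^*$. By \eqref{eq:star}, they are $\lesssim\min(1,\nu/\omega)/m$. Since $\tr\Xi\Xi^*\lesssim m$, the first two claims follow from \eqref{eq:order}. The third follows from the first, \eqref{eq:Pi}, and the identity $\hat\theta-\bar\theta=-\Pi\bar\theta+\Xi^*R(G-\Xi\bar\theta)$.

(b) Let $\hat\theta_-$ and $\Pi_-$ be computed without the first sample. By interlacing, the proofs of (a) and \eqref{eq:Pi} apply to them too. Thus $e=g_1-\ip{\xi_1}{\hat\theta_-}$ satisfies $\E e^2\prec\cR$. Block inversion gives
\begin{equation}\label{eq:loo}
(RG)_1=R_{11}e,\qquad\hat\theta-\hat\theta_-=R_{11}e\,\Pi_-\xi_1.
\end{equation}
By exchangeability, $\kappa\E\hat\theta=\E[\xi_1e\,\omega R_{11}]$. By independence, $\E[\xi_1e]=\Gamma_\kappa\bar\theta-\Gamma\E\hat\theta_-$. Therefore
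\[
\Gamma_\kappa(\E\hat\theta-\bar\theta)=\E[\xi_1e(\omega R_{11}-1)]+\Gamma\,\E[\hat\theta-\hat\theta_-].
\]
Apply $\Gamma_\kappa^{-1/2}$. Every real random variable $X$ satisfies $\|\Gamma_\kappa^{-1/2}\E[\xi_1X]\|^2\le\E X^2$, so the first term has squared norm $\prec\cR/d$ by \eqref{eq:star}. By \eqref{eq:Pi}, $\|\Gamma^{1/2}\Pi_-\|^2\prec\kappa$. So, by \eqref{eq:loo}, the second term has squared norm $\prec\kappa\cR/\omega^2\lesssim\cR/d$.

(c), (d) Let $T$ be a bounded operator. Gaussian concentration in $\zeta_1$ gives, w.o.p.,
\[
\|T\Pi_-\xi_1\|^2\prec\|T\Pi_-\Gamma^{1/2}\|_{\rm HS}^2+\|T\Pi_-\|^2/d.
\]
By \eqref{eq:Pi}, the right side is $\prec(\kappa^2+\kappa/d)\|\Gamma_\kappa^{-1/2}\eta\|^2$ for $T=\ip\eta\cdot$, and $\prec\kappa^2\tr(\Gamma^2\Gamma_\kappa^{-2})+\kappa/d$ for $T=\Gamma^{1/2}$. By Efron--Stein and \eqref{eq:loo},
\[
\E\|T(\hat\theta-\E\hat\theta)\|^2\le m\,\E\big[R_{11}^2e^2\|T\Pi_-\xi_1\|^2\big].
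\]
Both claims follow, because $R_{11}\lesssim1/\omega$, $m\kappa^2/\omega^2=1/m$ and $m\kappa/\omega^2\lesssim1$.
\end{proof}

\paragraph{The population model.} Let $w\sim\mathcal N(0,I_D)$, and define $A:L^2(w)\to L^2(\cP)$ by
\[
(Aa)(z)=\E_w\big[a(w)\phi(w^\top z/\sqrt D)\big].
\]
The population ridge fit of $f\in L^2(\cP)$ is $\cK f=A(A^*A+\kappa)^{-1}A^*f$. The function $h(w)=\cC(\phi(w^\top\cdot/\sqrt D))$ has bounded moments, and $\cC(Aa)=\ip ha$. Set
\[
\|h\|_\kappa^2=\ip h{(A^*A+\kappa)^{-1}h}=\sup_{a\neq0}\frac{\cC(Aa)^2}{\|Aa\|_\cP^2+\kappa\|a\|^2},\qquad\|f^*\|_\kappa^2=\ip{f^*}{(AA^*+\kappa)^{-1}f^*},
\]
and $\cR_*=\kappa\|f^*\|^2_\kappa=\min_a\{\|f^*-Aa\|_\cP^2+\kappa\|a\|^2\}$.

\begin{proposition}\label{prop:finite}
There is a number $\kappa$ with the properties listed in Theorem \ref{thm:formula} such that
\[
\cC(\hat f)=\cC(\cK f^*)+\Ot\Big(\big(\sqrt{\cR_*/d}+\sigma/\sqrt n\big)\|h\|_\kappa\Big).
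\]
If $n\le p$, then also $\cL(\hat f)-\sigma^2=\Ot(\cR_*+\sigma^2N/n)$.
\end{proposition}

\begin{proof}
Write $\Phi_{ij}=\phi(\zeta_i^\top\Sigma^{1/2}w_j/\sqrt D)$, where the $\zeta_i$ and $w_j$ are the standard Gaussian rows of matrices $U$ and $W$. Let $G_0=(f^*(z_i))_i$, $H=(h(w_j))_j$ and $\Phi^\lambda=\Phi(\Phi^\top\Phi+n\lambda)^+$. Then $\cC(\hat f)=G^\top\Phi^\lambda H$. The noise contributes a centered term with conditional variance $\sigma^2\|\Phi^\lambda H\|^2$. For the first claim, it thus suffices to prove
\begin{gather}
G_0^\top\Phi^\lambda H=\ip{f^*}{(AA^*+\kappa)^{-1}Ah}+\Ot\big(\sqrt{\kappa/d}\,\|f^*\|_\kappa\|h\|_\kappa\big),\label{eq:sym1}\\
n\|\Phi^\lambda H\|^2=\Ot(\|h\|_\kappa^2),\qquad p\|G_0^\top\Phi^\lambda\|^2=\Ot(\|f^*\|_\kappa^2).\label{eq:sym2}
\end{gather}
Exchange $(U,f^*,n)$ with $(W,h,p)$, keeping the value of the ridge $n\lambda$ fixed. This preserves \eqref{eq:sym1}, \eqref{eq:sym2}, Assumption \ref{ass:scale} and the number $\lambda/p=n\lambda/(np)$. We will only use that $f^*$ and $h$ have bounded fourth moments, so we may assume $n\le p$. Put $\Xi=\Phi/\sqrt p$ and $\rho=n\lambda/p$.

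\emph{Step 1: $\|R\|\lesssim1/(1+\rho)$ w.o.p.} This is clear if $\rho\ge c$. Otherwise $p\ge n\log^4d$. With $s_i=\|z_i\|^2/D$, the Hermite expansion gives
\begin{equation}\label{eq:kernel}
\E_W(\Xi\Xi^*)_{ii'}=\sum_k\frac{c_k(s_i)c_k(s_{i'})}{k!}\Big(\frac{z_i^\top z_{i'}}D\Big)^k,
\end{equation}
and each term defines a p.s.d.\ matrix. W.o.p., $s_i=1+o(1)$ and $|z_i^\top z_{i'}|/D\lesssim d^{-1/2}\log d$ for all $i\ne i'$. For a large enough fixed $k\in\cD$, the $k$-th term is therefore $\mu_k^2I/k!+o(1)$ in operator norm. The matrix $\Xi\Xi^*$ is a sum of $p$ conditionally independent p.s.d.\ terms, and discarding those of norm above $C(n/p)\log^2d$ changes its mean negligibly. Chernoff's inequality gives $\Xi\Xi^*\succeq cI$ w.o.p. On this event, replacing $\rho$ by $\max(\rho,\rho_0)$ has a negligible effect, so we assume $\rho\ge\rho_0$.

\emph{Step 2: $R_{11}$ concentrates.} We have
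\[
1/R_{11}=\min\{\|\Xi^*a\|^2+\rho\|a\|^2:\ a_1=1\}\in[\rho,\rho+\|\xi_1\|^2].
\]
Consider the event on which Step 1 holds, $\|\xi_1\|\le C$, $\|U\|\le C\sqrt n$ and $\|W\|\le C\sqrt p$. It holds w.o.p., and on it the minimizer satisfies $\|a\|^2\le\|R\|/R_{11}\lesssim1$. For two configurations in this event, the values of $R_{11}^{-1/2}$ therefore differ by at most
\[
C\|\Xi-\Xi'\|_{\rm HS}\lesssim d^{-1/2}\big(\|U-U'\|_F+\|W-W'\|_F\big).
\]
Extend $R_{11}^{-1/2}$ from the event to a function with the same Lipschitz constant, and let $\sqrt\omega$ be its median. Then $\omega\asymp1+\rho$, $\rho\le\omega\le\rho+C$, and \eqref{eq:star} holds by Gaussian concentration. By Fubini's theorem, w.o.p.\ over $W$ it also holds conditionally on $W$. Set $\kappa_1=\omega/n\asymp1/N$.

\emph{Step 3: averaging over the data.} Condition on $W$. The features $\xi=\phi(Vz)/\sqrt p$ satisfy the hypotheses of Lemma \ref{lem:ridge}, with $m=n$ and with $\kappa_1$ in place of $\kappa$. Define $A_W:\R^p\to L^2(\cP)$ by $A_W\theta=\ip\xi\theta$, so that $\Gamma=A_W^*A_W$. The operator $A_WA_W^*$ is the empirical covariance of $p$ copies of
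\[
\xi'(w)=\phi(w^\top\cdot/\sqrt D)\in L^2(\cP).
\]
The map $\xi'$ is also $Cd^{-1/2}$-Lipschitz, and its covariance is $AA^*$. By \eqref{eq:order} for $\xi'$, the labels $f^*$ have $\cR=\kappa_1\ip{f^*}{(A_WA_W^*+\kappa_1)^{-1}f^*}\prec\kappa_1\|f^*\|_{\kappa_1}^2$.

Let $\eta=H/\sqrt p$ and $r=(AA^*+\kappa_1)^{-1}Ah$. Then $h'=h-A^*r$ satisfies $\|r\|^2+\|h'\|^2/\kappa_1=\|h\|^2_{\kappa_1}$, and $\eta=A_W^*r+(h'(w_j))_j/\sqrt p$. Hence $\|\Gamma_{\kappa_1}^{-1/2}\eta\|=O_\P(\|h\|_{\kappa_1})$. Lemma \ref{lem:ridge}(b),(c) now gives
\[
G_0^\top\Phi^\lambda H=\ip\eta{\hat\theta}=\ip\eta{\bar\theta}+\Ot\big(\sqrt{\kappa_1/d}\,\|f^*\|_{\kappa_1}\|h\|_{\kappa_1}\big).
\]
Moreover, $\Phi^\lambda H=R\,\Xi\eta$ and $p\|G_0^\top\Phi^\lambda\|^2=\|\hat\theta\|^2$, so Lemma \ref{lem:ridge}(a) gives \eqref{eq:sym2} with $\kappa_1$ in place of $\kappa$. It also bounds the excess loss: the noiseless part is $\Ot(\cR)$, and the noise adds $\Ot(\sigma^2/\omega)$, where $\omega\asymp n/N$.

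\emph{Step 4: averaging over the weights.} Let $\Xi'=\sqrt p\,A_W^*$, the sampling operator of the features $\xi'$. Then
\[
\ip\eta{\bar\theta}=\big\langle f^*,\ \Xi'^*(\Xi'\Xi'^*+p\kappa_1)^{-1}H\big\rangle.
\]
This is a linear functional of a ridge estimator with features $\xi'$, labels $h$, $m=p$ samples and ridge $p\kappa_1\gtrsim1$. The argument of Step 2 gives \eqref{eq:star} for it, with some $\omega'\in[p\kappa_1,p\kappa_1+C]$. Set $\kappa=\omega'/p$. Then $\kappa\asymp\kappa_1$, so the norms indexed by $\kappa$ and $\kappa_1$ are equivalent, and $\kappa$ has the required properties. For this problem, $\bar\theta=(AA^*+\kappa)^{-1}Ah$ and $\cR=\kappa\|h\|_\kappa^2$. Lemma \ref{lem:ridge}(b),(c) with $\eta=f^*$ completes the proof of \eqref{eq:sym1}.
\end{proof}

\section{Proofs for the population model}\label{app:pop}

Let $r_k=c_k(s)/\mu_k$ if $\mu_k\ne0$, and $r_k=1$ otherwise. By \eqref{eq:taylor}, $r_k=1+O(d^{-1/2})$ in every $L^r$, under both $\cP$ and $\cQ$. Under Assumption \ref{ass:act}, $\mu_k=0$ implies $c_k\equiv0$. Define $|f|_k=\|f\|_\cP+d^{-j_k/2}\|f\|_\cQ$.

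\begin{lemma}\label{lem:blocks}
For each fixed $k\ge0$ there is a linear map $J_k:\sH_k\to L^2(w)$ such that
\[
\|J_kF-\wick F_I\|\lesssim d^{-1/2}\|F\|,\qquad\big|D^{k/2}AJ_kF-r_k\wick{M_kF}\big|_k\lesssim d^{-1/2}\|M_kF\|.
\]
\end{lemma}

\begin{proof}
Expanding $\phi(w^\top z/\sqrt D)$ in Hermite polynomials of $w^\top z/\|z\|$ gives
\[
A(\wick F_I)=D^{-k/2}c_k(s)F,\qquad F\in\sH_k.
\]
We construct $J_k$ by induction on $k$, separately on each summand of Lemma \ref{lem:fischer}. Let $F=[I]^iY$, with $Y\in\sY_\ell$ and $k=\ell+2i$. Write $\chi_{\ell,i}=\sum_{i'\le i}\upsilon_{i'}c_{\ell,i'}$ with $\upsilon_i=1$, and set
\[
a=\sum_{i'\le i}\upsilon_{i'}(2D)^{-(i-i')/2}\,\wick{[I]^{i'}Y}_I.
\]
Since $[I]=\sqrt d\,s$, we get
\begin{equation}\label{eq:exact}
\|a-\wick F_I\|\lesssim d^{-1/2}\|Y\|,\qquad D^{k/2}Aa=d^{i/2}\chi_{\ell,i}(s)\,Y.
\end{equation}
If $i=0$, the last expression is exactly $r_k\wick{M_kF}$, because $\wick Y=Y$. If $i\ge1$ and the parity is homogeneous, both vanish. In these cases we take $J_kF=a$.

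Now let the parity be regular and $i\ge1$, and write $\pi=\pi_{k,i}$. By \eqref{eq:taylor}, $D^{k/2}Aa=\pi u^iY+\varrho Y$, where $\varrho=O(d^{-1/2})$ in every $L^r$ under both measures. The polynomial $u^iY$ has leading part $F$, the parity of $k$, and $L^2(\cP)$ norm $O(\|Y\|)$. Therefore
\[
u^iY=\wick F+\sum_{k'=k-2,k-4,\dots}\wick{R_{k'}},\qquad R_{k'}\in\sH_{k'},\quad\|R_{k'}\|\lesssim\|Y\|.
\]
Set $J_kF=a-\pi\sum_{k'}D^{-(k-k')/2}J_{k'}M_{k'}^{-1}R_{k'}$. The first bound is immediate. Let $e_{k'}$ be the error in the second bound for $M_{k'}^{-1}R_{k'}$. Then
\[
D^{k/2}AJ_kF-r_k\wick{M_kF}=\varrho Y+\pi(1-r_k)u^iY+\pi\sum_{k'}\big((r_k-r_{k'})\wick{R_{k'}}-e_{k'}\big).
\]
By induction, $|e_{k'}|_k\le|e_{k'}|_{k'}\lesssim d^{-1/2}\|Y\|$. Each other term is a function of $s$ of size $O(d^{-1/2})$ times a polynomial of degree at most $k-2$. As $\lfloor(k-2)/2\rfloor\le j_k$, H\"older's inequality and \eqref{eq:amp} give the same bound for it. We conclude because $\|M_kF\|\asymp\|F\|$ on $\sH_k$.
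\end{proof}

\begin{lemma}\label{lem:functional}
We have $\cC(r_0)=O(d^{-1/2})$. For $k\in\cD$, $j=j_k$ and $F\in\sH_k$,
\[
\cC(r_k\wick F)=\frac{d^{j/2}}{j!}\ip F{Z_k}+O\big(d^{(j-1)/2}\|F\|\big).
\]
\end{lemma}

\begin{proof}
The functional $\cC$ is bounded on $L^2(\cQ)$ and vanishes on constants, which gives the first claim. For $R\in\sH_\ell$ with $\ell\ge1$, averaging over $\tilde x$ removes the monomials that involve $x$. Hence
\begin{equation}\label{eq:psi}
\cC(\wick R_{\Sigma+\Delta})=\E_\cP[\wick{R(0,y)}\,f^*(x)]=\ip{R(0,y)}{SF_\ell}=\ip R{\Psi_\ell}.
\end{equation}
Let $\bar F=\E_\cQ\wick F$, and write
\[
r_k\wick F=\wick F+(r_k-1)(\wick F-\bar F)+(r_k-1)\bar F.
\]
The non-constant terms of \eqref{eq:shift} are those with $i\le j$. So the first term contributes $d^{j/2}\ip F{[\Delta]^j\Psi_{k-2j}}/j!$ up to the stated error, and the second is within that error. For odd $k$, $\bar F=0$. For even $k$, $\bar F=d^{(j+1)/2}\ip F{[\Delta]^{j+1}}/(j+1)!$. In this case \eqref{eq:taylor}, \eqref{eq:psi} and $u=\wick{[I]}_{\Sigma+\Delta}$ give
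\[
\cC(r_k-1)=\frac{\mu_{k+2}}{2\mu_k\sqrt d}\ip{[I]}{\Psi_2}+O(1/d).
\]
As $k=2(j+1)$, this produces the second term of $Z_k$.
\end{proof}

\begin{proposition}\label{prop:pop}
Let $\kappa\asymp1/N$ be arbitrary. Then $\|h\|_\kappa\lesssim\Lambda$. For $f=\sum_k\wick{R_k}\in L^2(\cP)$ and $\hat R_k=T_k(T_k+\tau_k)^{-1}R_k$,
\[
\Big|\cC(\cK f)-\sum_{k\in\cD,\,k\le k_*}\frac{d^{j_k/2}}{j_k!}\ip{\hat R_k}{Z_k}\Big|\lesssim\frac{\Lambda\|f\|_\cP}{\sqrt d},\qquad\Big\|\cK f-\sum_{k\le k_*}\wick{\hat R_k}\Big\|_\cP\lesssim\frac{\|f\|_\cP}{\sqrt d}.
\]
Moreover, for each fixed $k$, all but $O(d^k)$ eigenvalues of $AA^*$ are $O(d^{-k-1}+\kappa/d)$.
\end{proposition}

\begin{proof}
Write $a=\sum_{k\le k_*}\wick{a_k}_I+a_>$, where $a_>$ collects the degrees above $k_*$. Define
\begin{gather*}
Ja=\sum_{k\le k_*}J_ka_k+a_>,\qquad A_0a=\sum_{k\le k_*}D^{-k/2}\wick{M_ka_k},\\
h_0(a)=\sum_{k\in\cD,\,k\le k_*}\frac{d^{j_k/2}}{j_k!}D^{-k/2}\ip{M_ka_k}{Z_k},\qquad|a|^2=\|A_0a\|_\cP^2+\kappa\|a\|^2.
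\end{gather*}
Then $\|J-I\|\lesssim d^{-1/2}$, so $J$ is invertible. Also, $D^{-k/2}\|M_ka_k\|\lesssim\min(1,N/d^k)^{1/2}|a|$.

Let $A_>$ be the restriction of $A$ to degrees above $k_*$. The kernel of $A_>A_>^*$ is the tail $k>k_*$ of the series \eqref{eq:kernel}. By Cauchy--Schwarz, it is bounded by $C\sqrt{(1+s)(1+s')}\,|\cos\angle(z,z')|^{k_*+1}$. Its Hilbert--Schmidt norm under $\cP$ or $\cQ$ is therefore $\lesssim d^{-(k_*+1)/2}\lesssim\kappa/d$. Hence $\|Aa_>\|_\cP+\|Aa_>\|_\cQ\lesssim d^{-1/2}|a|$. Together with Lemmas \ref{lem:blocks} and \ref{lem:functional}, this gives
\begin{equation}\label{eq:three}
\|(AJ-A_0)a\|_\cP\lesssim\frac{|a|}{\sqrt d},\qquad|h_0(a)|\lesssim\Lambda|a|,\qquad|\cC(AJa)-h_0(a)|\lesssim\frac{\Lambda|a|}{\sqrt d}.
\end{equation}

Equip $L^2(w)$ with the norm $|\cdot|$. The map $\mathbf A_0a=(A_0a,\sqrt\kappa\,a)$ is then an isometry, and $\mathbf Aa=(AJa,\sqrt\kappa\,Ja)$ satisfies $\|\mathbf A-\mathbf A_0\|\lesssim d^{-1/2}$. With \eqref{eq:three}, this shows $\|h\|_\kappa\lesssim\Lambda$. The least squares solutions $\bar a=(\mathbf A^*\mathbf A)^{-1}\mathbf A^*(f,0)$ and $a^\circ=\mathbf A_0^*(f,0)$ satisfy $|a^\circ|\le\|f\|_\cP$ and $|\bar a-a^\circ|\lesssim d^{-1/2}\|f\|_\cP$. We have $\cK f=AJ\bar a$. The problem defining $a^\circ$ splits across degrees, and its normal equations give $D^{-k/2}M_ka^\circ_k=\hat R_k$. The two approximations now follow from \eqref{eq:three}.

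Finally, if $a_0=\dots=a_k=0$, then $\|AJa\|_\cP^2\lesssim(d^{-k-1}+\kappa/d)\|Ja\|^2$. These conditions have codimension $O(d^k)$, and the min-max principle gives the last claim.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:formula}.} Combine Propositions \ref{prop:finite} and \ref{prop:pop}, using $\cR_*\le\|f^*\|^2_\cP\lesssim1$ and $n\gtrsim d$. Each term of \eqref{eq:formula} is $O(d^{j_k/2}\min(1,N/d^k))=O(\Lambda)$, which gives the last claim. \qed

\paragraph{Proof of Proposition \ref{prop:loss}.} We use the notation of Step 3 in the proof of Proposition \ref{prop:finite}, now with the noisy labels, for which $\cR\lesssim1$. Let $k=\lfloor q\rfloor$. By Proposition \ref{prop:pop} and \eqref{eq:order} for $\xi'$, all but $O(d^k)$ eigenvalues of $\Gamma$ are $\prec\delta/N$, where $\delta=N/d^{k+1}+1/d+N/p\lesssim d^{-c}$. Since $\tr\Gamma\lesssim1$,
\[
\tr(\Gamma^2\Gamma_{\kappa_1}^{-2})\prec d^k+\delta N\lesssim nd^{-c}.
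\]
Lemma \ref{lem:ridge}(b),(d) gives $\|\hat f-A_W\bar\theta\|_\cP=o_\P(1)$. Here $A_W\bar\theta=f^*-\kappa_1(A_WA_W^*+\kappa_1)^{-1}f^*$. By \eqref{eq:bern} for $\xi'$ with $t=\kappa_1$, replacing $A_WA_W^*$ by $AA^*$ costs $\Ot(\sqrt{N/p})$. Proposition \ref{prop:pop} for $\kappa_1$ and \eqref{eq:limits} then give $\hat f=\sum_{k'<q}\wick{\Pi_{k'}F_{k'}}+o_\P(1)$ in $L^2(\cP)$. \qed

\section{Proofs for linear labels}\label{app:echo}

The definition of $\|h\|_\kappa$ gives, for all $f\in L^2(\cP)$ and $a\in L^2(w)$,
\begin{equation}\label{eq:two}
|\cC(\cK f)|\le\|h\|_\kappa\|f\|_\cP,\qquad|\cC(\cK Aa)-\cC(Aa)|=\kappa|\ip h{(A^*A+\kappa)^{-1}a}|\le\sqrt\kappa\,\|h\|_\kappa\|a\|.
\end{equation}

\paragraph{Proof of Theorem \ref{thm:echo}.} In all three parts $d^{k-2}\lesssim N\lesssim d^k$, so that
\[
\|h\|_\kappa\lesssim\Lambda\lesssim d^{j/2}\big(d^{-1/2}+\sqrt{N/d^k}\big).
\]
We have $f^*=F_1\in\sY_1$. By \eqref{eq:exact}, $\chi_{1,i}(s)F_1$ is the image under $A$ of a function of norm $O(d^{(i+1)/2})$. By \eqref{eq:b} and \eqref{eq:taylor}, we can therefore write
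\begin{equation}\label{eq:resid}
f^*=Aa+f',\qquad\|a\|\lesssim d^{j/2},\qquad f'=b_jd^{-j/2}u^jF_1+O(d^{-(j+1)/2}),
\end{equation}
where the last estimate holds in both $L^2(\cP)$ and $L^2(\cQ)$. Hence $\cR_*\lesssim d^{-j}+d^j/N$ and $\sqrt{\cR_*}\,\Lambda\lesssim1$. Also, $\Lambda/\sqrt n\le(Nd)^{-1/4}\lesssim d^{-1/2}$. Proposition \ref{prop:finite} gives $\cC(\hat f)=\cC(\cK f^*)+\Ot(d^{-1/2})$, as well as the bound on the loss in (b).

Since $\cC(f^*)=0$, we have $\cC(Aa)=-\cC(f')=O(d^{-j/2})$. The second bound in \eqref{eq:two} then yields
\[
\cC(\hat f)=\cC(\cK f')+O\big(\sqrt{d^{k-2}/N}\big)+\Ot(d^{-1/2}).
\]

(a) The first bound in \eqref{eq:two} gives $|\cC(\cK f')|\lesssim d^{-1/2}+\sqrt{N/d^k}\to0$.

(b) Now $\Lambda\lesssim d^{j/2}$, so by \eqref{eq:two} the remainder in \eqref{eq:resid} contributes $O(d^{-1/2})$. The polynomial $u^jF_1$ equals $\wick{[I]^jF_1}$ plus components of bounded norm and degree $k'\le k-2$, for which $j_{k'}\le j-1$. Proposition \ref{prop:pop}, applied to $b_jd^{-j/2}u^jF_1$, gives \eqref{eq:echo}.

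(c) We have $\ip{SF_1}{\Psi_1}=\|\Sigma_{yx}\theta^*_x\|^2$. Let $\Omega$ denote the sum in \eqref{eq:rise} for $B=I$. By \eqref{eq:limits}, \eqref{eq:rise} and \eqref{eq:echo},
\[
\cC(\hat f)=\frac{b_j\mu_k\Omega}{\tau_k}\,\|\Sigma_{yx}\theta_x^*\|^2+O(\tau_k^{-2})+o_\P(1).
\]
Here $\tau_k\asymp1/\gamma$, and the implicit constants do not depend on $\gamma$. If $\Sigma=\Sigma_\alpha$, then $\|\Sigma_{yx}\theta_x^*\|=\alpha$, and $\Omega$ is a non-zero constant by \eqref{eq:risealpha}. If $\phi=\sin$, then $\pi_{k,i}=\mu_k$ and $\Omega=\mu_k\ip{\Sigma^2}\Delta^j$, where
\[
-\tr(\Sigma^2\Delta)=2\tr(\Sigma_{yx}\Sigma_{xx}\Sigma_{xy})+2\tr(\Sigma_{xy}\Sigma_{yy}\Sigma_{yx})\gtrsim\|\Sigma_{xy}\|_F^2\gtrsim d.
\]
In both cases the first term dominates for small $\gamma$. \qed

\paragraph{Proof of \eqref{eq:sin}.} For $\phi=\sin$ we have $T_k=S/e$ and $b_j=1/(2^jj!)$, see Appendix \ref{app:act}. For every integer $r\ge0$, Lemma \ref{lem:elem}(ii) gives
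\[
\frac1{j!}\big\langle S^r([I]^jF_1),[\Delta]^j\Psi_1\big\rangle\approx\Big(\int t^{2r}\eta(dt)\Big)^j\,{\theta^*}^\top\Sigma^rP_y\Sigma\theta^*.
\]
The spectrum of $S$ and the total variation of $\eta$ are bounded, and $\tau_k\asymp1$. The claim follows by approximating $t\mapsto t/(t+e\tau_k)$ uniformly by polynomials. \qed

\paragraph{Activations with a linear odd part.} If the odd part of $\phi$ is $\mu_1t$ with $\mu_1\neq0$, then $c_1\equiv\mu_1$, and $f^*=Aa$ with $\|a\|\lesssim\sqrt d$. Proposition \ref{prop:finite} and \eqref{eq:two} give $\cC(\hat f)=O_\P(\Lambda\sqrt{d/N})=O_\P((d/N)^{1/4})$. \qed

\section{Proof of Theorem \ref{thm:growth}}\label{app:growth}

\emph{Step 1: Hermite components of the target.} Let $t=\wick{[P_x]}=(\|x\|^2-d)/(2\sqrt d)$. Then $\|x\|-\sqrt d-t\to0$ in probability. The pair $(x_1,t)$ converges, in law and in all moments, to $\mathcal N(0,1)\otimes\mathcal N(0,1/2)$. So, as $d\to\infty$, $f^*$ is approximated arbitrarily well in $L^2(\cP)$ by partial sums of the Hermite expansion of $\sin(1+x_1+\beta t)$ under this limit law.

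For a homogeneous polynomial $F(x)$ of bounded norm, the multiplication rule gives $t\,\wick F=\wick{[P_x]F+L_{P_x}F}+O(d^{-1/2})$. For $F=x_1^a[P_x]^i$ we have $L_{P_x}F\approx(i/2)x_1^a[P_x]^{i-1}$. This is the recursion of the monic Hermite polynomials with variance $1/2$. Hence $\wick{x_1^a[P_x]^i}$ equals, up to $O(d^{-1/2})$, the product of $\mathrm{He}_a(x_1)$ and the $i$-th such polynomial in $t$. We conclude that
\[
F_k=c_\beta\sum_{a+2i=k}\beta^i\nu_{a,i}\,x_1^a[P_x]^i+o(1),\qquad c_\beta=e^{-1/2-\beta^2/4},\quad\nu_{a,i}=\frac{\sin(1+(a+i)\pi/2)}{a!\,i!}\ne0.
\]
Fix $k\in\cD$ with $k\ge3$, and let $j=j_k$ and $\ell=k-2j\in\{1,2\}$. Since $\ip{[I]}{[P_y]}=1/2$ and $\ip{[I]}{y_1^2}\approx0$,
\[
Z_k=c_\beta\alpha^\ell\big(\nu_{\ell,0}[\Delta]^jy_1^\ell+\beta\nu_{0,1}Z_k'\big)+o(1).
\]
Here $Z_k'=0$ for odd $k$, and $Z_k'=[\Delta]^j[P_y]+\frac{\mu_{k+2}}{2k\mu_k}[\Delta]^{j+1}$ for even $k$.

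\emph{Step 2: the $k$-th term of \eqref{eq:formula} has magnitude $d^{e_k(q)+o(1)}$.} In both cases of the theorem $q\notin\mathbb Z$, and $\tau_k=d^{k-q+o(1)}$. Using \eqref{eq:limits} and, in the second line, the exact identity $\ip{F_k}{Z_k}=0$, we get
\[
\big\langle T_k(T_k+\tau_k)^{-1}F_k,Z_k\big\rangle=\begin{cases}\tau_k^{-1}\big(\ip{T_kF_k}{Z_k}+o(1)\big)&\text{if }k>q,\\-\tau_k\big(\ip{T_k^{-1}F_k}{Z_k}+o(1)\big)&\text{if }k<q\text{, regular parity},\\\ip{\Pi_kF_k}{Z_k}+o(1)&\text{if }k<q\text{, homogeneous parity}.\end{cases}
\]
Let $\mathcal O$ stand for $T_k$, $T_k^{-1}$ or $\Pi_k$, respectively. It suffices to show that $\ip{\mathcal OF_k}{Z_k}$ has a non-zero limit.

Consider the elementary polynomials built from $x_1$, $y_1$ and exactly $i$ factors $[B]$, where the four blocks of each $B$ are multiples of the identity. We claim that $\mathcal O$ maps their span into itself, up to $O(d^{-1/2})$ and with coefficients independent of $d$. For $T_k^{\pm1}$ this follows from Lemma \ref{lem:elem}(i), because by Lemma \ref{lem:fischer} the operators $M_k^{\pm1}$ are, up to $O(1/d)$, fixed polynomials in $[I]L_\Sigma$, and their adjoints are fixed polynomials in $[\Sigma]L_I$.

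In the homogeneous case, $\Pi_k$ projects on $\sY_k$. It annihilates multiples of $[\Sigma^{-1}]$, since $\ip Y{S([\Sigma^{-1}]R)}=\ip{L_\Sigma Y}{SR}=0$ for $Y\in\sY_k$. The matrix $B-\ip B\Sigma\Sigma^{-1}$ is orthogonal to $\Sigma$. As in Lemma \ref{lem:elem}(iii), $\Pi_k$ therefore replaces each factor $[B]$ by $[B-\ip B\Sigma\Sigma^{-1}]$, up to $O(d^{-1/2})$. This proves the claim.

By Lemma \ref{lem:elem}(ii), only terms with equal numbers of quadratic factors survive in the inner product. Thus
\[
\ip{\mathcal OF_k}{Z_k}\to c_\beta^2\alpha^\ell\beta^j\big(\nu_{\ell,j}\nu_{\ell,0}\,X+\beta^2\nu_{0,j+1}\nu_{0,1}\,X'\big).
\]
Here $X=\lim\ip{\mathcal O([P_x]^jx_1^\ell)}{[\Delta]^jy_1^\ell}$, while $X'=\lim\ip{\mathcal O([P_x]^{j+1})}{Z_k'}$ for even $k$ and $X'=0$ for odd $k$. Neither depends on $\beta$. We check that $(X,X')\ne(0,0)$ in each case. The limit then vanishes for finitely many $\beta$, and the union of these values over $k$ and $\mathcal O$ is the excluded countable set.

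\emph{Case $\mathcal O=T_k$.} By \eqref{eq:rise} and \eqref{eq:risealpha}, $X=j!\,\ell!\,\mu_k\alpha^\ell(-\alpha^2/2)^j\,\Omega_k^+(\alpha)\ne0$.

\emph{Case $\mathcal O=T_k^{-1}$.} We use $\ip{T_k^{-1}F}R=\ip{M_k^{-1}F}{M_k^{-1}S^{-1}R}$ and Lemma \ref{lem:elem}(iii). The matrix $B=\Sigma^{-1}\Delta\Sigma^{-1}$ lies in the span of $I$ and $\Delta$, and
\[
\ip B\Sigma=\frac{\alpha^2}{1-\alpha^2},\qquad\ip{B^\circ}I=\frac{\alpha^2(1+\alpha^2)}{(1-\alpha^2)^2}.
\]
The matrix $P_x^\circ=P_x-I/2$ is orthogonal to this span. So only the term $\pi_{k,j}^{-1}2^{-j}[I]^jx_1^\ell$ of $M_k^{-1}([P_x]^jx_1^\ell)$ contributes, and
\[
X=\frac{j!\,\ell!}{\pi_{k,j}}\Big(\frac{-\alpha}{1-\alpha^2}\Big)^\ell\Big(\frac{\alpha^2}{2(1-\alpha^2)^2}\Big)^j\,\Omega_k^-(\alpha)\ne0.
\]

\emph{Case $\mathcal O=\Pi_k$.} As $k\ge3$ and $\mu_k\ne0$, the degree $k=2j+2$ is even and the even part of $\phi$ is a multiple of the absolute value. So $c_k(s)=\mu_ks^{(1-k)/2}$ and $\mu_{k+2}=(1-k)\mu_k$. We have $\Pi_k([P_x]^{j+1})\approx[B]^{j+1}$ with $B=P_x-\Sigma^{-1}/2$, and
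\[
\ip B\Delta=-\frac{\alpha^2}{2(1-\alpha^2)},\qquad\ip B{P_y}=-\frac1{4(1-\alpha^2)}.
\]
Therefore
\[
X'=(j+1)!\,\ip B\Delta^j\,\ip B{P_y}\Big(1-\frac{k-1}k\alpha^2\Big)\ne0.
\]

\emph{Step 3: one term dominates.} The terms $k\le2$ of \eqref{eq:formula} are $O(1)$. Write $\Lambda=d^{v+o(1)}$. It remains to check that the maximum defining $e(q)$ is attained only once, is positive, and exceeds $v-1/2$.

In case (a), write $q=k-\delta$ with $0<\delta<1/2$. Then $e_k(q)=j_k/2-\delta>0$, every other exponent is at most $j_k/2-1/2$, and $v\le j_k/2$. This also covers case (b) for $q<4$. For $q>4$, write $q=k+\delta$ and $j=j_k$. The two leading exponents and the value of $v$ are as follows.
\[
\begin{array}{l|c|c|c}
\text{activation}&\text{range}&e(q)-j/2&v-j/2\\\hline
\text{both parts regular}&k\text{ odd},\ 0<\delta<1&\max(-\delta,\ \delta-1)&0\\
\text{both parts regular}&k\text{ even},\ 0<\delta<1&\max(-\delta,\ \delta-1/2)&\delta/2\\
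\text{ReLU}&k\text{ even},\ 0<\delta<2&\max(0,\ \delta-3/2)&\max(0,\delta-1)/2
\end{array}
\]
For the ReLU we used $\cD=\{1,2,4,6,\dots\}$. Ties occur only at $\delta=1/2$, $1/4$ and $3/2$, respectively, and these are excluded by $4q\notin\mathbb Z$. At all other points, $e(q)>v-1/2$. In each row, $e(q)-q/4$ is smallest at the tie, where it equals $-7/8$, $-13/16$ and $-7/8$. Hence $e(q)\ge(q-7/2)/4>0$. The upper bound follows from $j_k/2\le(k-1)/4$. \qed

\section{Remarks on Assumption \ref{ass:act}}\label{app:act}

For $\sin$ and $\cos$ we have $c_k(s)=\mu_ke^{-(s-1)/2}$, with $|\mu_k|=e^{-1/2}$ for $k$ of the matching parity. For $k=\ell+2i$, this gives $\chi_{\ell,i}=\mu_k(s-1)^ie^{-(s-1)/2}$. Hence $\pi_{k,i}=\mu_k$ and $b_j=1/(2^jj!)$.

For $\erf$, set $\varsigma=(s-1)/(1+2s)$. Then $c_k(s)=\mu_k(1-2\varsigma)^{k/2}$, with $\mu_k\ne0$ for odd $k$, and $\chi_{\ell,i}=\mu_k\varsigma^i(1-2\varsigma)^{\ell/2}$. Hence $\pi_{k,i}=3^{-i}\mu_k$. All $b_j$ are positive, because the Taylor coefficients of $(1-2\varsigma)^{-1/2}$ are. In these examples the numbers $\pi_{k,i}$ and $b_j$ are non-zero, which is equivalent to regularity.

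\begin{lemma}
Let $\phi$ be Lipschitz, and suppose that $\phi(t)/t$ has limits as $t\to\pm\infty$. If the even (respectively odd) part of $\phi$ is not of the form $a+b|t|$ (respectively $bt$), then the same part of $t\mapsto\phi(\gamma t)$ is regular for all but countably many $\gamma>0$.
\end{lemma}

\begin{proof}
We have $c_{\ell,i}(s)=(2s)^ic_\ell^{(i)}(s)$, and the rescaling replaces $c_{\ell,i}(s)$ by $\gamma^\ell c_{\ell,i}(\gamma^2s)$. So it suffices to show that no Wronskian vanishes identically. For analytic functions, this amounts to the linear independence of $1,c_{\ell,0},\dots,c_{\ell,i}$.

A linear dependence would be an Euler differential equation for $c_\ell$. It would make
\[
r\mapsto e^{-r}\,\E\big[\mathrm{He}_\ell(\zeta)\,(\phi(e^r\zeta)-\phi(0))\big]
\]
a finite sum of polynomials times complex exponentials. This function is bounded on $\R$ and converges as $r\to\infty$, so it would be constant. Let $\phi_\infty(t)=\lim_{r\to\infty}\phi(rt)/r$. The function $\phi-\phi(0)-\phi_\infty$ would then have $c_\ell\equiv0$, and hence $c_{\ell+2i}\equiv0$ for all $i$. Its part with the parity of $\ell$ would be a polynomial that grows sublinearly and vanishes at $0$, and thus identically zero. This contradicts the hypothesis.
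\end{proof}

\end{document}
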